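\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=1.3in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\MS}{MS}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Av}{Av}

\title[On the Size of GNNs that Represent MILPs]{On the Size of Graph Neural Networks that Represent Mixed-Integer Linear Programs}
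\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen, Liu, Wang, Lu and Yin proved that sufficiently large graph neural networks (GNNs) predict the feasibility, optimal value and an optimal solution of unfoldable mixed-integer linear programs (MILPs). We determine how large their networks must be on random market split problems with $m$ dense constraints and $n$ binary variables. If $n\ge Cm^2\log(2m)$, the least possible product of depth and message width is exactly $m$ for all three tasks. It is $(1-o(1))m$ whenever $n/m\to\infty$. Below this threshold, a GNN predicts feasibility about as well as a coin, and its solution is worse than the optimum by a factor exponential in $n/m$. This holds even with random features and arbitrary measurable update maps. We also determine, up to a constant factor, the best solution quality available below $(1-\epsilon)m$. It is reached with scalar messages and $\Theta(\log\log(n/m))$ layers. The lower bounds apply to all algorithms that read the constraint matrix through matrix--vector products.
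\end{abstract}

\maketitle

\section{Introduction}

A mixed-integer linear program (MILP) can be written as a bipartite graph of constraints and variables. Graph neural networks (GNNs) on this graph are widely used to guide solvers and propose solutions \cite{Gasse}. Chen, Liu, Wang, Lu and Yin \cite{CLWLY} studied what such networks can represent. They found feasible and infeasible MILPs that no GNN separates. They also showed that this obstruction disappears on \emph{unfoldable} instances, where the Weisfeiler--Lehman (WL) test gives each vertex its own color, and that random features remove it in general. Later work treats branching scores \cite{Branch}, quadratic objectives \cite{QP}, economical identifiers \cite{Orbit,Local} and global attention \cite{Attn}.

The positive theorems of \cite{CLWLY} do not bound the size of the network. One layer suffices once the vertices have random features \cite[Remark B.1]{CLWLY}, but a wide layer can pass the entire instance to the readout. The networks used in practice have depth and width far below the number of constraints. This leads to three questions:
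\begin{align}
&\text{How large must a GNN be to predict the feasibility of unfoldable MILPs?}\tag{Q1}\label{q1}\\
&\text{How well can a smaller GNN estimate the optimal objective value?}\tag{Q2}\label{q2}\\
&\text{How good a solution can a smaller GNN produce?}\tag{Q3}\label{q3}
\end{align}
We measure size by the \emph{\textbf{capacity}} $Ld$, where $L$ is the number of layers and $d$ is the dimension of a message.

Loukas \cite{Loukas} proved worst-case bounds on depth times width for graph problems by counting transmitted bits. Bit counting does not apply to \cite{CLWLY}, where the learnable maps are arbitrary continuous functions of real numbers. We use a different feature of that architecture: its messages are linear in the edge weights, so it reads the constraint matrix only through \emph{\textbf{matrix--vector products}}. Linear lower bounds in this query model are known for rank and for ill-conditioned regression \cite{SWYZ,BHSW}. Our matrices are well conditioned and our linear relaxations are trivial, so the difficulty comes from integrality alone.

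Our instances are Gaussian market split problems \cite{CD}, an $\ell_1$ form of the symmetric binary perceptron. Their optimum is exponentially small in $n/m$ \cite{APZ,TMR}. Barriers to approaching it are known for stable algorithms \cite{GKPX} and, under lattice assumptions, for polynomial-time algorithms \cite{VV}. The closest work to ours is \cite{Query}, which counts the forward and transpose products needed to solve a binary perceptron and ties a threshold for this count to noise sensitivity. Neither the query model nor its use for perceptrons is therefore new here. Our aim is the exact number of products, for decision as well as search and without any stability assumption. To our knowledge this number was not known.

\paragraph{\textbf{Our contributions}} Let $M=n/m$ be larger than an absolute constant.
\begin{itemize}[leftmargin=*]
\item (Limitation of small GNNs) Suppose $Ld\le(1-20\log_2M/M)m$. On explicit distributions of unfoldable MILPs, every GNN predicts feasibility correctly with probability at most $1/2+M^{-1/2}$. With probability nearly $1/2$ it misjudges the optimal value by a large factor, which is exponential in $M$ if $Ld\le(1-\epsilon)m$. With high probability its solution is $2^{M/3}$ times worse than the optimum.
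\item (The exact threshold) One layer of width $m$ solves all three tasks. Hence the required capacity is $(1-o(1))m$, and it is exactly $m$ when $n\ge Cm^2\log(2m)$.
\item (Solutions below the threshold) For $M\le e^m$, the best objective value attainable with capacity $(1-\epsilon)m$ is $\Theta_\epsilon(m^{3/2}/\sqrt{\log M})$. Width one and $O(\log\log M)$ layers attain it, and this order of depth is necessary at every width in that range.
\end{itemize}

Section~\ref{sec:prelim} fixes the model and the instances. Section~\ref{sec:lower} states the main lower bounds, and Section~\ref{sec:exact} matches them. Section~\ref{sec:plateau} treats solution quality below the threshold, and Section~\ref{sec:conclude} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Throughout, $M=n/m$ and $\lambda=\log M$. \emph{We always assume that $M$ exceeds a sufficiently large absolute constant.} The norm $\|\cdot\|$ is Euclidean, $\one$ is the all-ones vector, and $\bI$ denotes an indicator. The orthogonal projection onto a subspace $U$ is $P_U$, and $P_U^\perp=I-P_U$.

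\subsection{Graph neural networks on MILP-graphs}
We use the model of \cite[Section 2]{CLWLY}. A constraint vertex carries its right-hand side and sense. A variable vertex carries its cost, bounds and integrality flag. The edge weight $E_{i,j}$ is the coefficient of variable $j$ in constraint $i$. A vertex may also carry an independent uniform random feature in $[0,1]$. The initial states $s_i^0,t_j^0$ are functions of these features, and for $l=1,\dots,L$,
\begin{equation}\label{eq:gnn}
s_i^l=p_V^l\Big(s_i^{l-1},\sum_jE_{i,j}f^l(t_j^{l-1})\Big),\qquad
t_j^l=p_W^l\Big(t_j^{l-1},\sum_iE_{i,j}g^l(s_i^{l-1})\Big).
\end{equation}
A scalar output is a function of $\sum_is_i^L$ and $\sum_jt_j^L$. The output at variable $j$ may also depend on $t_j^L$. The \emph{width} $d\ge1$ is the largest output dimension of the maps $f^l,g^l$.

Our constructions use continuous maps, as \cite{CLWLY} requires. Our lower bounds allow Borel maps and states of any dimension.

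\subsection{Market split problems}
For $A\in\bR^{m\times n}$ and $\beta\in(0,\infty]$, let $\MS(A,\beta)$ be the MILP
\begin{equation}\label{eq:ms}
\begin{aligned}
\min\ z_0\quad\text{s.t.}\quad&2Ay-z^++z^-=A\one,\qquad \one^\top(z^++z^-)-z_0=0,\\
&y\in\{0,1\}^n,\qquad z^+,z^-\in\bR^m_{\ge0},\qquad 0\le z_0\le\beta .
\end{aligned}
\end{equation}
Put $x=2y-\one$. The least value of $z_0$ compatible with $y$ is $\|Ax\|_1$. Thus \eqref{eq:ms} is feasible if and only if
\[
\OPT(A):=\min_{x\in\{\pm1\}^n}\|Ax\|_1\le\beta,
\]
and then $\OPT(A)$ is its optimal value. The linear relaxation has value $0$, attained at $y=\one/2$. For a GNN with node outputs, $\hat x\in\{\pm1\}^n$ denotes the sign vector obtained by rounding its prediction of $y$ on $\MS(A,\infty)$.

If $A$ has a density, then \eqref{eq:ms} is almost surely unfoldable. Indeed, the $m+1$ right-hand sides are distinct, and so are the columns of the constraint matrix. One WL iteration therefore separates all vertices.

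We use two laws for $A$. Under $\bP$ the entries are independent standard Gaussians. Under $\bQ_q$, where $q\ge2$, one draws $x$ uniformly from $\{\pm1\}^n$ and then draws independent rows from
\[
N\big(0,\ I-(1-q^{-2})xx^\top/n\big).
\]
The planted vector satisfies $Ax\sim N(0,nq^{-2}I)$, so its residual is $q$ times smaller than usual. This is the negatively spiked model of \cite{BKW}, which was applied to discrepancy in \cite{Venkat}.

\subsection{GNNs as matrix--vector algorithms}

\begin{definition}\label{def:alg}
Let $k\le m$. A \emph{$k$-algorithm} has a seed $\omega$ independent of $A$ and starts from $U_0=\{0\}\subset\bR^m$ and $V_0=\{0\}\subset\bR^n$. In round $s=1,\dots,J$ it chooses subspaces $U_s\supset U_{s-1}$ and $V_s\supset V_{s-1}$ as measurable functions of what it has seen. It then sees $P_{U_s}A$ and $AP_{V_s}$. We require $\dim U_J\le k$, $\dim V_J\le3m$ and $J\le4m$. We write $\calF_s$ for the $\sigma$-algebra generated by $\omega$ and the first $s$ rounds.
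\end{definition}

This covers any adaptive sequence of $k$ products $A^\top u$ and $3m$ products $Av$. Note that $U_s$ and $V_s$ are $\calF_{s-1}$-measurable.

\begin{lemma}\label{lem:sim}
Let $Ld\le k\le m$. The states and outputs of a GNN on $\MS(A,\beta)$ can be computed by a $k$-algorithm with $J=L+2$ rounds. For node outputs one can also arrange that $\hat x\in V_J$.
\end{lemma}

\begin{proof}
Put the random features in $\omega$. The first round obtains $A\one$, and hence all vertex features. In layer $l$, stack the messages of the binary variables into $F\in\bR^{n\times d}$ and those of the first $m$ constraints into $G\in\bR^{m\times d}$. The sums in \eqref{eq:gnn} consist of rows of $2AF$ and $2A^\top G$, together with known terms. So one round, adding at most $d$ dimensions to each subspace, simulates the layer. The last round adds $\hat x$ to the subspace of $\bR^n$. In total $\dim U_J\le Ld$ and $\dim V_J\le Ld+2\le3m$.
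\end{proof}

The same simulation allows vertex identifiers, global pooling, attention between vertex states, and any rounding rule that depends only on the states. All our lower bounds extend to these variants.

\section{Small GNNs Fail on Unfoldable MILPs}\label{sec:lower}

The first two theorems concern integers $k$ with
\begin{equation}\label{eq:k}
1\le k\le\Big(1-\frac{20\log_2M}{M}\Big)m .
\end{equation}
We begin with \eqref{q1} and \eqref{q2}.

\begin{theorem}\label{thm:feas}
Let $k$ satisfy \eqref{eq:k}, and put
\[
q=2^{n/k}M^{-14m/k},\qquad \beta=Mm\sqrt n/q,\qquad \Gamma=2^{n/k-n/m}M^{-17m/k}\ge M^3 .
\]
Draw $A$ from $\frac12(\bP+\bQ_q)$. For every scalar-output GNN $F$ with $Ld\le k$, with or without random features, each of the following events has probability at most $\frac12+M^{-1/2}$:
\begin{enumerate}[label=(\roman*)]
\item the test $F(\MS(A,\beta))>1/2$ correctly decides whether $\MS(A,\beta)$ is feasible;
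\item $\Gamma^{-1/2}\OPT(A)<F(\MS(A,\infty))<\Gamma^{1/2}\OPT(A)$.
\end{enumerate}
\end{theorem}

For example, $k=m/2$ gives $\Gamma=2^MM^{-34}$. The bound for \eqref{q3} needs no planting.

\begin{theorem}\label{thm:solu}
Let $k$ satisfy \eqref{eq:k}. Every node-output GNN with $Ld\le k$, with or without random features, satisfies
\[
\bP\big(\|A\hat x\|_1\ge2^{M/3}\OPT(A)\big)\ge1-2M^{-1/2}.
\]
\end{theorem}

The main step is the following statement about matrix--vector algorithms.

\begin{theorem}\label{thm:tv}
Let $1\le k\le m$ and $q\ge2$ satisfy $q^k\le2^nM^{-14m}$. For every $k$-algorithm and every event $\mathcal E\in\calF_J$,
\[
|\bP(\mathcal E)-\bQ_q(\mathcal E)|\le M^{-1/2}.
\]
\end{theorem}

The term $2^n$ is sharp. If $q^k\ge2^n(3M^2)^k$, one can distinguish the two laws by reading $k$ fixed rows and solving the problem that they define (Remark~\ref{rem:sharp}). Up to a factor $M^{O(m)}$ in $q^k$, adaptive products therefore detect nothing beyond what $k$ of the constraints already reveal.

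The proofs rest on a bound for the number of sign vectors near a subspace. Define
\[
\calN(V,\Delta)=\{x\in\{\pm1\}^n:\dist(x,V)^2\le\Delta\}.
\]
The argument below is a robust form of the volume argument of Danzer and Gr\"unbaum for sets without obtuse angles \cite{DG}.

\begin{lemma}\label{lem:near}
Let $0<\Delta\le n$. There is a set $\calC\subset\calN(V,\Delta)$ with $|\calC|\le3^{\dim V}$ such that every point of $\calN(V,\Delta)$ lies within distance $4\sqrt\Delta$ of $\calC$. Consequently,
\[
|\calN(V,\Delta)|\le3^{\dim V}(en/\Delta)^{4\Delta}.
\]
In particular, $|\calN(V,m)|\le M^{5m}$ whenever $\dim V\le4m$.
\end{lemma}

\begin{proof}
Choose greedily, in lexicographic order, a maximal subset $\calC$ whose pairwise distances exceed $4\sqrt\Delta$. It has the covering property. Let $K$ be the convex hull of $P_V\calC$. Fix distinct $c,c'\in\calC$ and put $v=P_V(c'-c)$. Then $\|v\|^2\ge\|c'-c\|^2-4\Delta>12\Delta$.

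Any sign vectors $x,x'$ satisfy $\ip{x-x'}{c'-c}\le\|c'-c\|^2$, as one checks coordinate by coordinate. For $x,x'\in\calC$, projecting onto $V$ changes this inner product by at most $4\Delta$. Hence
\[
\ip{P_V(x-x')}{v}\le\|v\|^2+8\Delta<2\|v\|^2 .
\]
It follows that $2v\notin K-K$. The sets $\frac13K+\frac23P_Vc$, $c\in\calC$, are therefore disjoint subsets of $K$. Comparing volumes in the affine hull of $K$ gives $|\calC|\le3^{\dim V}$.

Sign vectors at distance at most $4\sqrt\Delta$ differ in at most $4\Delta$ coordinates. The count follows from
\begin{equation}\label{eq:binom}
\sum_{i\le4\Delta}\binom ni\le(n/\Delta)^{4\Delta}(1+\Delta/n)^n\le(en/\Delta)^{4\Delta}.
\end{equation}
The last claim uses $(3eM)^4\le M^5$.
\end{proof}

Here is how the lemma is used. The output $\hat x$ starts far from the queried subspace and ends inside it. In the round when it first comes close, it belongs to a short list that is fixed before the answers of that round arrive. At that moment the residual of each new member of the list is still random in $m-k$ directions, so none of these residuals is small. This gives Theorem~\ref{thm:solu}. For Theorem~\ref{thm:tv} we expand the likelihood ratio in Fourier frequencies $\xi\in\bR^m$. We then estimate each frequency in the round when it first comes close to $U_s$.

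\section{The Exact Capacity Threshold}\label{sec:exact}

At capacity $m$ the readout can recover the instance. The next theorem is the one-layer observation of \cite[Remark B.1]{CLWLY} with an explicit width.

\begin{theorem}\label{thm:upper}
Let $A$ have a density, and let $\beta\in(0,\infty]$ and $\delta>0$. There are GNNs with $L=1$, $d=m$ and no random features whose outputs equal, with probability at least $1-\delta$, the feasibility of $\MS(A,\beta)$, the value $\OPT(A)$, and the binary part of an optimal solution of $\MS(A,\infty)$.
\end{theorem}

When $M\ge20m\log_2M$ and $m\ge2$, condition \eqref{eq:k} allows $k=m-1$. Combining the theorems above gives our main result.

\begin{corollary}\label{cor:exact}
Let $m\ge2$ and $n\ge Cm^2\log(2m)$, where $C$ is a large absolute constant. Consider the tasks of deciding feasibility, estimating the optimal value within a factor of $2$, and finding a solution within a factor of $2$ of the optimum. For each task there is a distribution of unfoldable instances \eqref{eq:ms} on which the least capacity of a GNN that succeeds with probability $2/3$ is exactly $m$.

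If one assumes only that $m\ge2$ and $n/m\to\infty$, the same holds with $(1-o(1))m$ in place of $m$.
\end{corollary}

\section{Solution Quality below the Threshold}\label{sec:plateau}

A GNN that misses the optimum may still be useful as a primal heuristic. In this section we assume $M\le e^m$ and put
\[
B=\frac{m^{3/2}}{\sqrt{\log M}} .
\]
For comparison, a random sign vector has value of order $m\sqrt n$, and the optimum is $m\sqrt n\,2^{-M}$ up to a factor polynomial in $M$.

\begin{theorem}\label{thm:plateau}
For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that every node-output GNN with $Ld\le(1-\epsilon)m$, with or without random features, satisfies
\[
\bP\Big(\|A\hat x\|_1\ge c_\epsilon B\,M^{2^{-L-2}}\Big)\ge1-5e^{-m}.
\]
\end{theorem}

\begin{theorem}\label{thm:narrow}
There is a GNN with random features, width $d=1$, states of bounded dimension and depth $L=6\lceil\log_2\log M\rceil+1$ such that
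\[
\bP\big(\|A\hat x\|_1\le CB\big)\ge0.99,
\]
where $C$ is an absolute constant.
\end{theorem}

Thus raising the capacity from $O(\log\log M)$ to $0.99m$ improves the objective by at most a constant factor. Raising it further to $m$ improves it by a factor $2^{(1-o(1))M}$. Theorem~\ref{thm:plateau} also shows that a GNN of capacity at most $(1-\epsilon)m$ needs $\log_2\log M-O_\epsilon(1)$ layers to reach the value $O(B)$.

The scale $B$ itself is familiar. In perceptron notation it corresponds to the density $\kappa^2\log(1/\kappa)$ at margin $\kappa$, which governs stable algorithms; see \cite{GKPX,KL} and the references there. Theorem~\ref{thm:plateau} shows that it also governs algorithms with unlimited computation that may read $99\%$ of the rows.

\section{Conclusion}\label{sec:conclude}

Unfoldability and random features let a GNN tell instances apart, but they do not let a small GNN solve them. On Gaussian market split problems, the representation theorems of \cite{CLWLY} need the capacity that is required to transmit the whole matrix. At any fixed fraction of that capacity, the best solutions are only a constant factor better than those found with scalar messages.

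The results are asymptotic in $n/m$, and we have not optimized the constants. They rely on real coefficients and on messages that are linear in the edge weights. They do not cover architectures that pass each edge weight through a nonlinear map, such as those of \cite{Gasse,GMW}. With arbitrary continuous maps, such a layer can encode a column in one number by the method of Appendix~\ref{app:upper}. Lower bounds for it would need a restriction on precision or regularity.

\appendix

\section{Proofs for Section~\ref{sec:lower}}

Expectations are taken under $\bP$. The first lemma is the standard Gaussian conditioning principle; see for instance \cite{Bolt}.

\begin{lemma}\label{lem:cond}
Given $\calF_s$, the matrix $A$ is distributed as a known matrix plus $P_{U_s}^\perp GP_{V_s}^\perp$, where $G$ has independent standard Gaussian entries. In particular, for fixed $x$ the vector $Ax$ is conditionally Gaussian with covariance $\dist(x,V_s)^2P_{U_s}^\perp$.
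\end{lemma}

\begin{proof}
By induction, the unknown part of $A$ before round $s$ is a standard Gaussian vector in $U_{s-1}^\perp\otimes V_{s-1}^\perp$. The subspace $U_s^\perp\otimes V_s^\perp$ is determined by the past. Round $s$ reveals exactly the component orthogonal to this subspace, and the component inside it is independent of that one.
\end{proof}

\begin{lemma}\label{lem:ball}
Let $Y\sim N(a,DP_E)$ in $\bR^m$, where $\dim E\ge h\ge1$ and $D\ge\Delta>0$. For every $R>0$,
\[
\Pr(\|Y\|_1\le R)\le\binom mh^{1/2}\Big(\frac{3R}{h\sqrt\Delta}\Big)^h .
\]
\end{lemma}

\begin{proof}
By conditioning on the extra components we may assume $\dim E=h$. Let the columns of $W$ be an orthonormal basis of $E$. The Cauchy--Binet formula gives a set $I$ of $h$ rows with $\det(W_I)^2\ge\binom mh^{-1}$. The density of $Y_I$ is then at most $\binom mh^{1/2}(2\pi\Delta)^{-h/2}$. The $\ell_1$ ball of radius $R$ in $\bR^h$ has volume $(2R)^h/h!\le(2eR/h)^h$, and $2e/\sqrt{2\pi}<3$.
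\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Write $\Av_x$ for the average over $x\in\{\pm1\}^n$, and put $\sigma^2=n/(q^2-1)\le n$. Given the planted vector $x$, a row of $A$ has inverse covariance $I+xx^\top/\sigma^2$, whose determinant is $q^2$. Hence
\[
\frac{d\bQ_q}{d\bP}=\Av_x\Lambda(x),\qquad \Lambda(x)=q^me^{-\|Ax\|^2/(2\sigma^2)} .
\]

\emph{Step 1: Fourier representation.} On a subspace $E\subset\bR^m$ define the measure
\[
\nu_E(d\xi)=\Big(\frac{n+\sigma^2}{2\pi}\Big)^{\dim E/2}e^{-\sigma^2\|\xi\|^2/2}\,d\xi ,
\]
which is a unit point mass if $E=\{0\}$. These measures multiply over orthogonal sums, and
\[
\int e^{i\ip{\xi}{b}}\,\nu_E(d\xi)=q^{\dim E}e^{-\|P_Eb\|^2/(2\sigma^2)}.
\]
The density of $\nu_E$ is at most $(n/\pi)^{\dim E/2}$. So for $D\ge m$ and $a\in E$,
\begin{align}
\int e^{-D\|\xi-a\|^2/2}\,d\nu_E&\le(2M)^{m/2}\le M^m,\label{eq:a}\\
\int_{\|\xi\|^2>M}e^{-D\|\xi\|^2/2}\,d\nu_E&\le e^{-n/4}\int e^{-m\|\xi\|^2/4}\,d\nu_E\le M^me^{-n/4},\label{eq:b}\\
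\nu_E(\|\xi\|^2\le M)&\le e^{m/2}\int e^{-m\|\xi\|^2/(2M)}\,d\nu_E\le M^{2m}.\label{eq:c}
\end{align}
Put $w_s(x)=q^{\dim U_s}e^{-\|P_{U_s}Ax\|^2/(2\sigma^2)}$, which is $\calF_s$-measurable. Keeping only the frequencies near $U_s$ gives
\[
\Lambda_s(x):=\int_{\dist(\xi,U_s)^2\le M}e^{i\ip{\xi}{Ax}}\,\nu_{\bR^m}(d\xi)
=w_s(x)\int_{\|\zeta\|^2\le M}e^{i\ip{\zeta}{Ax}}\,\nu_{U_s^\perp}(d\zeta).
\]
This quantity is real by symmetry, and $|\Lambda_s(x)|\le q^kM^{2m}$ by \eqref{eq:c}. The hypothesis on $q$ gives
\begin{equation}\label{eq:small}
M^{5m}\cdot2^{-n}\cdot q^kM^{2m}\le M^{-7m}.
\end{equation}
Thus any $M^{5m}$ terms of size at most $q^kM^{2m}$ contribute at most $M^{-7m}$ to an average over the cube.

\emph{Step 2: the weight of the far vectors.} Put $\calN_s=\calN(V_s,m)$ and
\[
Z_s=\Av_x\bI_{x\notin\calN_s}\,w_s(x).
\]
The sets $\calN_s$ increase with $s$. Let $j=\dim U_s-\dim U_{s-1}$ and $x\notin\calN_{s-1}$. Given $\calF_{s-1}$, the $j$ new orthonormal coordinates of $P_{U_s}Ax$ are independent Gaussians of variance greater than $m$. Each such coordinate $Y$ satisfies
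\[
\bE\big[qe^{-Y^2/(2\sigma^2)}\mid\calF_{s-1}\big]\le q\sigma/\sqrt m\le\sqrt{2M}.
\]
Hence $(2M)^{-\dim U_s/2}Z_s$ is a supermartingale starting at $1$, and
\begin{equation}\label{eq:Z}
\bE Z_s\le M^m\qquad\text{for all }s.
\end{equation}

\emph{Step 3: the initial frequencies.} The integral of $e^{-n\|\xi\|^2/2}$ against $\nu_{\bR^m}$ is $1$. By \eqref{eq:b}, $\bE\Lambda_0(x)\ge1-M^me^{-n/4}$. With $\rho=\ip{x}{x'}/n$,
\[
\bE\Lambda_0(x)\Lambda_0(x')=\iint_{\|\xi\|^2,\|\xi'\|^2\le M}
e^{-\frac n2(\|\xi\|^2+\|\xi'\|^2+2\rho\ip{\xi}{\xi'})}\,\nu_{\bR^m}(d\xi)\,\nu_{\bR^m}(d\xi').
\]
By \eqref{eq:c} this is at most $M^{4m}$. We use that bound for the pairs with $|\rho|>1/2$, whose fraction is at most $2e^{-n/8}$ by Hoeffding's inequality. For $|\rho|\le1/2$ we enlarge the domain to the whole space and obtain the bound
\[
\Big(1-\frac{n^2\rho^2}{(n+\sigma^2)^2}\Big)^{-m/2}\le(1-\rho^2)^{-m/2}\le e^{2m\rho^2/3}.
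\]
For a standard Gaussian $g$ and $0\le a<n/2$,
\[
\Av_{x,x'}e^{a\rho^2}=\bE_g\Av_{x,x'}e^{\sqrt{2a}\,g\rho}\le\bE_ge^{ag^2/n}=(1-2a/n)^{-1/2}.
\]
Since $n=mM$ and $M$ is large, these estimates give
\begin{equation}\label{eq:init}
\bE(\Av_x\Lambda_0-1)^2\le\Big(1-\frac4{3M}\Big)^{-1/2}-1+2M^{4m}e^{-n/8}+2M^me^{-n/4}\le\frac{0.7}M .
\end{equation}

\emph{Step 4: the frequencies added in one round.} We claim that
\begin{equation}\label{eq:step}
\bE\,|\Av_x(\Lambda_s-\Lambda_{s-1})|\le3M^{-2m}.
\end{equation}
Abbreviate $E=U_{s-1}^\perp$, $V=V_{s-1}$, $w=w_{s-1}$ and $Z=Z_{s-1}$. The set
\[
T=\{\zeta\in E:\ \|\zeta\|^2>M,\ \dist(\zeta,U_s)^2\le M\}
\]
is determined by $\calF_{s-1}$, and
\[
\Lambda_s(x)-\Lambda_{s-1}(x)=w(x)\int_Te^{i\ip{\zeta}{Ax}}\,\nu_E(d\zeta).
\]
By \eqref{eq:c}, $\nu_E(T)\le q^{\dim U_s-\dim U_{s-1}}M^{2m}$. Therefore
\begin{equation}\label{eq:wT}
w(x)\,\nu_E(T)\le q^kM^{2m}\qquad\text{for every }x.
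\end{equation}
By Lemma~\ref{lem:near} and \eqref{eq:small}, the vectors $x\in\calN_{s-1}$ contribute at most $M^{-7m}$ to the average in \eqref{eq:step}. Let $H$ be the contribution of the other vectors.

Take $x,x'\notin\calN_{s-1}$ and put $v=P_V^\perp x$. Write $v'=P_V^\perp x'=\alpha v+v''$ with $v''\perp v$. Then $\|v\|^2>m$ and $\|v''\|=\dist(x',V+\bR x)$. For $\zeta,\zeta'\in E$, Lemma~\ref{lem:cond} gives
\begin{align*}
\Big|\bE\big[e^{i\ip{\zeta}{Ax}-i\ip{\zeta'}{Ax'}}\mid\calF_{s-1}\big]\Big|
&=\exp\big(-\tfrac12\|\zeta v^\top-\zeta'v'^\top\|_F^2\big)\\
&=\exp\big(-\tfrac12\|v\|^2\|\zeta-\alpha\zeta'\|^2-\tfrac12\|v''\|^2\|\zeta'\|^2\big).
\end{align*}
Integrating over $\zeta$ with \eqref{eq:a}, we obtain
\[
\bE[H^2\mid\calF_{s-1}]\le M^m\Av_{x,x'}\bI_{x,x'\notin\calN_{s-1}}\,w(x)w(x')\int_Te^{-\|v''\|^2\|\zeta'\|^2/2}\,\nu_E(d\zeta').
\]
Fix $x$. If $\|v''\|^2>m$, the last integral is at most $M^me^{-n/4}$ by \eqref{eq:b}. The remaining $x'$ lie in $\calN(V+\bR x,m)$, which has at most $M^{5m}$ elements because $\dim(V+\bR x)\le4m$. For these we use \eqref{eq:wT} and \eqref{eq:small}. It follows that
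\[
\bE[H^2\mid\calF_{s-1}]\le M^mZ\big(ZM^me^{-n/4}+M^{-7m}\big).
\]
Take square roots first and then expectations. By \eqref{eq:Z},
\[
\bE|H|\le M^me^{-n/8}\,\bE Z+M^{-3m}\sqrt{\bE Z}\le M^{2m}e^{-n/8}+M^{-5m/2}\le2M^{-2m}.
\]
This proves \eqref{eq:step}.

\emph{Step 5: the remaining frequencies.} For $x\notin\calN_J$, Lemma~\ref{lem:cond} and \eqref{eq:b} give
\[
\big|\bE[\Lambda(x)-\Lambda_J(x)\mid\calF_J]\big|
\le w_J(x)\int_{\|\zeta\|^2>M}e^{-m\|\zeta\|^2/2}\,\nu_{U_J^\perp}(d\zeta)\le w_J(x)M^me^{-n/4}.
\]
For $x\in\calN_J$ we use $\Lambda(x)\ge0$ and bound the contribution of $\Lambda_J(x)$ by \eqref{eq:small}. The likelihood ratio on $\calF_J$ is $\mathcal L=\bE[\Av_x\Lambda\mid\calF_J]$, so
\[
\mathcal L\ge\bE[\Av_x\Lambda_J\mid\calF_J]-M^{-7m}-Z_JM^me^{-n/4}.
\]
The total variation distance on $\calF_J$ equals $\bE(1-\mathcal L)_+$. By Jensen's inequality, \eqref{eq:Z}, \eqref{eq:init}, \eqref{eq:step} and $J\le4m$, it is at most
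\[
\bE|\Av_x\Lambda_J-1|+2M^{-2m}\le\sqrt{0.7/M}+(12m+2)M^{-2m}\le M^{-1/2}.\qedhere
\]
\end{proof}

We need two elementary estimates for the optimum. The first is Markov's inequality for the planted vector. The second follows from Lemma~\ref{lem:ball}, with $h=m$ and $\Delta=n$, and a union bound over the cube:
\begin{equation}\label{eq:opt}
\bQ_q\Big(\OPT>\frac{Mm\sqrt n}{q}\Big)\le\frac1M,\qquad
\bP\Big(\OPT\le\frac{m\sqrt n\,2^{-n/m}}{3M}\Big)\le\frac1M .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:feas}]
By \eqref{eq:k},
\[
\log_2\Gamma=\frac mk\big(M(1-k/m)-17\log_2M\big)\ge3\log_2M.
\]
Hence $q\ge\Gamma\ge M^3$. Also $q^k=2^nM^{-14m}$, so Theorem~\ref{thm:tv} applies. By Lemma~\ref{lem:sim}, any test based on the output of $F$ identifies the component of the mixture with probability at most $\frac12+\frac12M^{-1/2}$.

We have $\Gamma\beta\le m\sqrt n\,2^{-n/m}/(3M)$. By \eqref{eq:opt}, outside an event of probability $1/M$, the planted component has $\OPT\le\beta$ and the Gaussian component has $\OPT>\Gamma\beta$. In that case a correct feasibility prediction identifies the component. So does comparing an estimate as in (ii) with $\Gamma^{1/2}\beta$. Each event therefore has probability at most $\frac12+\frac12M^{-1/2}+M^{-1}\le\frac12+M^{-1/2}$.
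\end{proof}

\begin{lemma}\label{lem:entry}
Suppose a $k$-algorithm outputs a sign vector $\hat x\in V_J$. For an integer $1\le h\le m-k$, and for $0<\Delta<n$ and $R>0$,
\[
\bP(\|A\hat x\|_1\le R)\le J\cdot3^{3m}(en/\Delta)^{4\Delta}\cdot2^{m/2}\Big(\frac{3R}{h\sqrt\Delta}\Big)^h .
\]
\end{lemma}

\begin{proof}
Since $\calN(V_0,\Delta)$ is empty, $\hat x\in\calN(V_s,\Delta)\setminus\calN(V_{s-1},\Delta)$ for some $s$. For each fixed $s$ this set is $\calF_{s-1}$-measurable, and Lemma~\ref{lem:near} bounds its size. Condition on $\calF_{s-1}$ and apply Lemmas~\ref{lem:cond} and \ref{lem:ball} to each of its members. Then sum over the members and over $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:solu}]
Apply Lemmas~\ref{lem:sim} and \ref{lem:entry} with $h=m-k$, $\Delta=m$ and $R=m\sqrt n\,2^{-M/2}$. We have $J2^{m/2}\le6^m$ and $(m/h)^h\le e^m$. Condition \eqref{eq:k} gives $2^{-hM/2}\le M^{-10m}$. Therefore
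\[
\bP(\|A\hat x\|_1\le R)\le6^mM^{5m}(3e\sqrt M)^mM^{-10m}\le M^{-4m}.
\]
Next apply Theorem~\ref{thm:tv}, with $q=2^MM^{-14}$, to the $m$-algorithm that reads all of $A$. Together with \eqref{eq:opt}, it gives
\[
\bP\big(\OPT>m\sqrt n\,2^{-M}M^{15}\big)\le M^{-1}+M^{-1/2}.
\]
Outside these two events, $\|A\hat x\|_1\ge2^{M/2}M^{-15}\OPT\ge2^{M/3}\OPT$.
\end{proof}

\begin{remark}\label{rem:sharp}
The estimates \eqref{eq:opt} also hold for the first $k$ rows of $A$, with $m$ replaced by $k$ and $M$ unchanged. If $q\ge3M^22^{n/k}$, the optimum for these rows therefore distinguishes $\bP$ from $\bQ_q$ with error at most $1/M$.
\end{remark}

\begin{remark}
Theorem A.2 of \cite{CLWLY} measures errors by Lebesgue measure on all the MILP data. Theorem~\ref{thm:feas}(i) transfers to that setting. Write the bounds on the integer variables as $[-\frac12,\frac32]$. Add independent uniform noise from $[-\eta,\eta]$ to every finite real datum outside the block $2A$. Lemma~\ref{lem:sim} still holds, since the noise can be included in $\omega$.

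If $\OPT(A)>\beta$, infeasibility persists for small $\eta$ by compactness, because the last constraint keeps all variables bounded. If $\OPT(A)<\beta$, feasibility persists, because some feasible point is strictly inside all bounds and the continuous columns have full row rank. So for small $\eta$ we obtain an absolutely continuous law on unfoldable instances under which every GNN of capacity at most $k$ errs with probability at least $0.4$. On a compact set carrying $99\%$ of this law, the Lebesgue measure of the error set is then bounded away from zero, uniformly over these GNNs.
\end{remark}

\section{Proofs for Section~\ref{sec:exact}}\label{app:upper}

\begin{lemma}\label{lem:lusin}
Fix a GNN with Borel maps, a random input of fixed size, and $\delta>0$. Some GNN with continuous maps and the same dimensions has the same output with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
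For each of the finitely many maps, add the laws of its arguments over all vertices at which it is evaluated. This is a finite Borel measure. By the theorems of Lusin and Tietze, the map agrees with a continuous map outside a set of arbitrarily small measure. With probability at least $1-\delta$, no argument of the original network falls in an exceptional set. On this event the two networks agree layer by layer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:lusin} we may use Borel maps. Almost surely the entries of $b=A\one$ are distinct and nonzero, and the columns $a_j$ of $A$ have distinct norms. Constraint $i\le m$ sends $(1,b_i,\dots,b_i^{m-1})$. The last constraint, recognized by its zero right-hand side, sends $0$. Binary variable $j$ receives $2W^\top a_j$, where $W$ is the invertible Vandermonde matrix of $b$.

Von Neumann \cite{vN} showed that the numbers $\sum_{i\ge0}2^{2^{\lfloor iu\rfloor}-2^{i^2}}$, $u>0$, are algebraically independent. Composing with a Borel injection into $(0,\infty)$ gives a Borel injection $\chi$ from pairs (vertex feature, received message) into $\bR$ whose values are linearly independent over the rationals. Each vertex stores the value of $\chi$ on its pair. The two sums in the readout then determine the two multisets of pairs. The decoding is Borel, because an injective Borel map between standard Borel spaces has a Borel inverse on its image.

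The readout thus knows $\beta$, the numbers $b_i$ and the vectors $W^\top a_j$. It recovers $A$ with the rows sorted by $b_i$ and the columns sorted by norm. This gives $\OPT(A)$, feasibility, and the lexicographically first optimal sign vector. The readout at variable $j$ also knows $a_j$, so it can return the corresponding coordinate.
\end{proof}

\section{Proofs for Section~\ref{sec:plateau}}

\begin{proof}[Proof of Theorem~\ref{thm:plateau}]
Use Lemma~\ref{lem:sim} with $k=Ld$ and $J=L+2$. Put
\[
h=\lceil\epsilon m\rceil\le m-k,\qquad c=\tfrac\epsilon3e^{-14/\epsilon},\qquad\Delta_*=m/\lambda .
\]
Then $B=m\sqrt{\Delta_*}$ and $(3cm/h)^h\le e^{-14m}$. Also $2en/\Delta_*=2eM\lambda\le M^2$. Lemma~\ref{lem:entry} with $\Delta=\Delta_*$ gives
\begin{equation}\label{eq:floor}
\bP(\|A\hat x\|_1\le cB)\le J\,3^{3m}e^{8m}2^{m/2}e^{-14m}\le Je^{-2m}.
\end{equation}

To obtain the dependence on depth, put $\kappa=c/128$ and define
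\[
D_s=\kappa^2(M\lambda)^{2^{-s}},\qquad\Delta_s=D_s\Delta_*\qquad(0\le s\le J).
\]
Then $D_s=\kappa\sqrt{D_{s-1}}$ and $\Delta_0=\kappa^2n<n$. If $D_J<1$, then $M^{2^{-J}}<\kappa^{-2}$, and \eqref{eq:floor} gives the required lower bound with constant $c\kappa^2$.

Assume now that all $D_s\ge1$. Let $\calC_s$ be the set that Lemma~\ref{lem:near} provides for $(V_s,\Delta_s)$. It is $\calF_{s-1}$-measurable. For each $s\ge1$, each of the following statements fails with probability at most $e^{-2m}$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every $x\in\calC_s$ with $\dist(x,V_{s-1})\ge\frac12\sqrt{\Delta_{s-1}}$ has $\|Ax\|_1>\frac c2B\sqrt{D_{s-1}}$.
\item Every $v\in\{0,\pm2\}^n$ with $\|v\|\le4\sqrt{\Delta_s}$ has $\|Av\|_1\le32D_sB$.
\end{enumerate}
For (a), Lemmas~\ref{lem:cond} and \ref{lem:ball} bound the failure probability by $3^{3m}2^{m/2}e^{-14m}$. For (b), by \eqref{eq:binom} there are at most $(2en/\Delta_s)^{4\Delta_s}\le e^{8D_sm}$ such vectors. Each $Av$ is distributed as $\|v\|g$ with $g\sim N(0,I_m)$. Since $\bE e^{\|g\|^2/4}=2^{m/2}$, the event $\|g\|^2>64D_sm$ has probability at most $2^{m/2}e^{-16D_sm}$. Outside it,
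\[
\|Av\|_1\le\sqrt m\cdot4\sqrt{\Delta_s}\cdot8\sqrt{D_sm}=32D_sB.
\]

Suppose (a) and (b) hold for all $s$. Let $s$ be the first index with $\hat x\in\calN(V_s,\Delta_s)$. Then $1\le s\le J$. Choose $x\in\calC_s$ with $\|x-\hat x\|\le4\sqrt{\Delta_s}$. Since $\Delta_s/\Delta_{s-1}\le\kappa\le1/64$,
\[
\dist(x,V_{s-1})\ge\sqrt{\Delta_{s-1}}-4\sqrt{\Delta_s}\ge\tfrac12\sqrt{\Delta_{s-1}}.
\]
Applying (a) to $x$ and (b) to $x-\hat x$ gives
\[
\|A\hat x\|_1\ge\Big(\frac c2-32\kappa\Big)B\sqrt{D_{s-1}}\ge\frac c4B\sqrt{D_{J-1}}\ge\frac{c\kappa}4B\,M^{2^{-J}}.
\]
In both cases the failure probability is at most $2Je^{-2m}\le8me^{-2m}\le5e^{-m}$. The theorem follows with $c_\epsilon=c\kappa^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:narrow}]
We correct the residual with successive fresh blocks of columns, an idea that goes back to Kim and Roche \cite{KR}. Let $\varphi$ and $\bar\Phi$ be the standard Gaussian density and upper tail. All implicit constants are absolute, and $o(1)$ refers to $M\to\infty$. Put
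\[
T=\lceil\log_2\lambda\rceil,\qquad\bar N=n/T,\qquad\eta=M^{-1/3},\qquad\rho=m/\sqrt\lambda.
\]

\emph{The procedure.} Each binary variable uses its random feature to join one of $T$ blocks uniformly. Start with $x=\one$, and write $r=Ax$ and $X=\|r\|/\rho$. Phase $p=1,\dots,T$ does nothing unless $1\le X\le M^{3/5}$. In that case let $\theta=r/\|r\|$ and define $\tau>0$ by
\[
2\bar N\varphi(\tau)=\|r\|.
\]
Then set $x_j=-1$ for every $j$ in block $p$ with $\ip{a_j}{\theta}>\tau$. The equation reads $\varphi(\tau)=XT/(2M\sqrt\lambda)$, so $\tau$ exists and $\lambda/2\le\tau^2\le3\lambda$. Let $X_p$ be the value of $X$ after phase $p$.

\emph{One phase.} Let $N_p$ be the size of block $p$ and $S_p$ the sum of its columns. Let $\mathcal G$ be the event that $|N_p/\bar N-1|\le\eta$ and $\|S_p\|\le\eta N_p$ for all $p$. Chebyshev's inequality gives $\bP(\mathcal G^c)\le3T^2M^{-1/3}=o(1)$.

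Condition on the blocks, on all block sums, and on the columns in the blocks before $p$. This determines $r$ at the start of phase $p$. Assume that $\mathcal G$ holds and the phase is active, and write $N=N_p$. The columns in block $p$ are now jointly Gaussian. Each has mean $\mu=S_p/N$ and covariance $vI$, where $v=1-1/N$. Distinct columns have cross-covariance $-I/N$. The new residual is
\[
r'=r-2\sum_{j\in\text{block }p}\psi(a_j),\qquad\psi(a)=a\,\bI_{\ip{a}{\theta}>\tau}.
\]
Put $\tau'=(\tau-\ip{\mu}{\theta})/\sqrt v=\tau+O(\eta)$. Then $\varphi(\tau')=(1+O(\eta\sqrt\lambda))\varphi(\tau)$ and $\bar\Phi(\tau')=O(\varphi(\tau)/\sqrt\lambda)$. Direct integration, together with $\lambda\le m$, gives
\begin{align*}
\bE\psi(a_j)&=\sqrt v\,\varphi(\tau')\theta+\bar\Phi(\tau')\mu,\\
\bE\|\psi(a_j)\|^2&=O\big(m\bar\Phi(\tau')+\tau'\varphi(\tau')\big)=O(\rho\,\varphi(\tau)).
\end{align*}
The first line and the choice of $\tau$ give $\|\bE r'\|=O(\eta\sqrt\lambda\,\|r\|)$.

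Two standardized columns have correlation $-1/(N-1)$. By the Hermite expansion, the covariance of a scalar function evaluated at both is at most its variance divided by $N-1$. Hence
\[
\bE\|r'-\bE r'\|^2\le8N\,\bE\|\psi(a_j)\|^2=O(\rho\|r\|).
\]
Since $\eta^2\lambda M^{3/5}\le1$, the conditional expectation of $X_p^2$ is at most
\[
O\big(\eta^2\lambda X_{p-1}^2+X_{p-1}\big)\le KX_{p-1}
\]
for an absolute constant $K\ge1$. The same bound holds when $X_{p-1}<1$, because the phase is then idle.

\emph{Iteration.} Let $Y_p=X_p$ on the event that $\mathcal G$ holds and $X_0,\dots,X_{p-1}\le M^{3/5}$, and let $Y_p=0$ otherwise. Then $\bE Y_0^2\le M\lambda$ and $\bE Y_p^2\le K(\bE Y_{p-1}^2)^{1/2}$. By induction,
\[
\bE Y_p^2\le K^2(M\lambda)^{2^{-p}}.
\]
In particular $\bE Y_T^2\le K^2e^2$. Moreover,
\[
\bP(X_T\ne Y_T)\le\bP(\mathcal G^c)+\sum_{p<T}\bP(Y_p>M^{3/5})\le o(1)+TK^2\lambda M^{-1/5}=o(1).
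\]
Finally $\|Ax\|_1\le\sqrt m\,\|r\|=X_TB$. By Markov's inequality, $\|Ax\|_1\le20eKB$ with probability at least $0.995$.

\emph{The network.} The features identify the binary variables, the variable $z_0$ and, almost surely, the last constraint. Constraint $i\le m$ stores $r_i$, which is initially its right-hand side. Vertices not mentioned below send $0$.

In the first layer the constraints $i\le m$ send $1$. This tells each slack variable whether it is some $z_i^+$ or some $z_i^-$. Each phase then takes six layers.
\begin{itemize}[leftmargin=*]
\item Two layers carry $r_i^2$ through $z_i^-$ to the last constraint, which receives $\|r\|^2$.
\item Two layers return $\|r\|^2$ along the same edges.
\item Constraint $i$ sends $\theta_i/(2\tau)$, or $0$ in an idle phase. In an active phase binary variable $j$ receives $\ip{a_j}{\theta}/\tau$. It flips if the received number exceeds $1$ and it lies in the current block.
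\item The variables that have just flipped send $1$. Constraint $i$ subtracts the received value from $r_i$.
\end{itemize}
Each binary variable outputs $(x_j+1)/2$. All messages are scalars, the states have bounded dimension, and $L=6T+1$. Lemma~\ref{lem:lusin} with $\delta=0.005$ makes the maps continuous.
\end{proof}

\end{document}
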